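\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}

\begin{document}

\title{Robust Densest Subgraph Discovery:\\ A Simpler Proof by Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The densest subgraph problem asks for a vertex set with the largest induced edge weight per vertex.
Miyauchi and Takeda considered the case in which each edge weight is known only to lie in an interval but can be sampled.
Their main theorem states that pseudo-polynomially many samples yield narrower intervals, which contain the true weights with probability at least $1-\gamma$, and a vertex set that is $(1-\epsilon)$-approximate for all weights in those intervals.
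Its proof rests on a perturbation lemma for graph density.
We show that the lemma is unnecessary.
If all intervals are shrunk by one suitable factor, the approximation guarantee follows from a single chain of inequalities that uses no property of graphs.
With one more line, the same proof covers the original algorithm with its original constants.
In both cases the ratio improves to $1/(1+\epsilon)$.
The new rule costs less than one extra sample per edge on average, and can save a factor linear in the number of edges.
\end{abstract}

\section{Introduction}\label{sec:introduction}
Finding a dense part of a network is a basic task in graph mining, and the densest subgraph problem is its standard formalization.
Let $G=(V,E)$ be a simple undirected graph with $m$ edges and nonnegative edge weights $w=(w_e)_{e\in E}$.
For nonempty $S\subseteq V$, write $E(S)$ for the set of edges with both ends in $S$.
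The \emph{density} of $S$ and the \emph{optimal value} are
\begin{align*}
f_w(S)=\frac{1}{|S|}\sum_{e\in E(S)}w_e,\qquad
F(w)=\max_{\emptyset\neq S\subseteq V}f_w(S).
\end{align*}
A set attaining $F(w)$ is a \emph{densest subgraph} for $w$.

Measured weights are rarely exact.
Miyauchi and Takeda~\cite{MT18} therefore replaced $w$ by an \emph{edge-weight space} $W=\times_{e\in E}[l_e,r_e]$, and judged a set $S$ by its \emph{robust ratio} $\min_{w\in W}f_w(S)/F(w)$.
They showed that this ratio may be small for every $S$.
Their main result~\cite[Theorem~4]{MT18} is that sampling removes the obstacle.
In pseudo-polynomial time, one can find a smaller space that contains the true weights with probability at least $1-\gamma$, together with a set whose robust ratio under that space is at least $1-\epsilon$.

\subsection{Our Contribution}
We give a simpler proof of this theorem.

The original proof uses the same confidence radius on every edge, so it must determine how far a uniform additive error can move a density.
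Its key lemma~\cite[Lemma~2]{MT18} does this by treating vertex sets of size below and above $\sqrt{2m}+1$ separately.
The proof then introduces a densest subgraph for the upper corner of the new space, applies the lemma to that set in one chain of ratios, and transfers the result to the output in a second chain.

We instead make each radius proportional to the width $r_e-l_e$.
The error vector is then a multiple of $r-l$, and its effect on any density is at most the same multiple of $F(r-l)$.
This number needs no estimate, because it is the value of an ordinary densest subgraph instance: the algorithm computes it and divides by it.
The perturbation lemma and its case distinction disappear.
Subadditivity of $F$ also removes the auxiliary densest subgraph and both chains of ratios, leaving the single display~\eqref{eq:chain}.
The probabilistic step, Hoeffding's inequality with a union bound, is the same as in~\cite{MT18}.

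Theorem~4 of~\cite{MT18} names a specific algorithm, so we prove the result for both choices of radii.
The original radii need one additional line of edge counting, which the new radii avoid.
Under the original hypotheses, we obtain the ratio $1/(1+\epsilon)>1-\epsilon$ for both.
We also show that the simplification is not paid for in samples.

\subsection{Related Work}
The closest work is~\cite{MT18}.
The problem is taken from there, as is the outline of the algorithm: sample, intersect the confidence intervals with $W$, and optimize at the lower corner, using $F(l)$ as a lower bound on the optimal value.
Chen et al.~\cite{Chen16} had used a similar outline for robust influence maximization.
Their algorithm already samples all edges equally often, as our new rule does, but its radii come from problem-specific perturbation lemmas~\cite[Lemmas~4 and~5]{Chen16}.

Kuroki et al.~\cite{Kuroki20} later studied a different model, in which a query returns the noisy total weight of a set of edges.
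Other models of uncertainty are surveyed in~\cite[Section~5.6]{Lanciano23}.
We know of no earlier proof of the theorem other than the original one.

Our tools are standard.
That a maximum of linear functions is sublinear is a basic fact of convex analysis~\cite{Rockafellar70}.
The $O(\sqrt m)$ bound on unweighted density, needed for the original radii, is folklore; it underlies~\cite[Lemma~2]{MT18}, and a version for arboricity appears in~\cite{CN85}.
What we add is the calibration of the radii by $F(r-l)$ and the resulting proof.

\subsection{Paper Organization}
Section~\ref{sec:preliminaries} records what we need about $F$.
Section~\ref{sec:sampling} states and proves the theorem.
Section~\ref{sec:comparison}, on which the proof does not depend, compares the two choices of radii.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:preliminaries}
Vectors are compared coordinatewise.
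For each $S$, the map $x\mapsto f_x(S)$ is linear with nonnegative coefficients.
Taking the maximum over $S$ shows that $F$ is nondecreasing and that
\begin{align*}
F(x+y)\leq F(x)+F(y),\qquad F(cx)=cF(x)\quad (c\geq 0).
\end{align*}
For $x\geq 0$, the two ends of a heaviest edge show that $F(x)\geq\frac12\max_e x_e$.
A densest subgraph for $x\geq0$, and hence $F(x)$, can be computed in polynomial time~\cite{Goldberg84,Charikar00}.

\section{Robust Densest Subgraph Problem with Sampling Oracle}\label{sec:sampling}

\subsection{Problem Definition}
\begin{problem}[{\cite[Problem~2]{MT18}}]\label{prob:sampling}
The input is a graph $G=(V,E)$, a number $\gamma\in(0,1)$, and a space $W=\times_{e\in E}[l_e,r_e]$ with $0\leq l\leq r$ that contains an unknown vector $w^{\mathrm{true}}$.
An oracle answers a query $e\in E$ in time $\theta$ with an independent sample that lies in $[l_e,r_e]$ and has mean $w^{\mathrm{true}}_e$.
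The task is to output an edge-weight space $W_{\mathrm{out}}\subseteq W$ that contains $w^{\mathrm{true}}$ with probability at least $1-\gamma$, and a set $S_{\mathrm{out}}$ whose robust ratio under $W_{\mathrm{out}}$ is as large as possible.
\end{problem}

\subsection{Algorithm and Analysis}
As in~\cite{MT18}, assume that $\max_e l_e>0$, so that $F(l)>0$.
Let $d=r-l$.
We consider the \emph{proportional} and the \emph{uniform} rule for the confidence radii $\delta=(\delta_e)_{e\in E}$:
\begin{align}
\delta_e&=\frac{\epsilon F(l)}{2F(d)}\,d_e,\tag{P}\label{rule:P}\\
\delta_e&=\frac{\epsilon F(l)}{\sqrt{2m}}.\tag{U}\label{rule:U}
\end{align}
If $d=0$, we read~\eqref{rule:P} as $\delta=0$.
Under either rule, $\delta_e>0$ whenever $d_e>0$.
Algorithm~\ref{alg:sampling} with rule~\eqref{rule:U} is exactly Algorithm~2 of~\cite{MT18}, with the same sample sizes and the same output.

\begin{algorithm}[t]
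\caption{Sampling with radii $\delta$}\label{alg:sampling}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{\ An instance of Problem~\ref{prob:sampling} with $\max_e l_e>0$, and $\epsilon>0$}
\Output{\ $(W_{\mathrm{out}},S_{\mathrm{out}})$}
Compute $\delta$ by rule~\eqref{rule:P} or rule~\eqref{rule:U}\;
$a\leftarrow l$, $b\leftarrow r$\;
\For{each $e\in E$ with $d_e>0$}{
  $t_e\leftarrow\left\lceil \frac{d_e^2}{2\delta_e^2}\ln\frac{2m}{\gamma}\right\rceil$\;
  $p_e\leftarrow$ the mean of $t_e$ oracle samples for $e$\;
  $[a_e,b_e]\leftarrow[l_e,r_e]\cap[p_e-\delta_e,\,p_e+\delta_e]$\;
}
$W_{\mathrm{out}}\leftarrow\times_{e\in E}[a_e,b_e]$\;
$S_{\mathrm{out}}\leftarrow$ a densest subgraph for $a$\;
\Return $(W_{\mathrm{out}},S_{\mathrm{out}})$\;
\end{algorithm}

\begin{theorem}\label{thm:main}
Take any instance of Problem~\ref{prob:sampling} with $\max_e l_e>0$ and any $\epsilon>0$.
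With either rule, the output of Algorithm~\ref{alg:sampling} has the following properties:
\begin{itemize}
\item $W_{\mathrm{out}}\subseteq W$ and $\Pr[w^{\mathrm{true}}\in W_{\mathrm{out}}]\geq 1-\gamma$;
\item for every outcome of the samples,
\begin{align*}
\min_{w\in W_{\mathrm{out}}}\frac{f_w(S_{\mathrm{out}})}{F(w)}\geq\frac{1}{1+\epsilon}>1-\epsilon.
\end{align*}
\end{itemize}
The running time is pseudo-polynomial: it is polynomial in the input size, $\theta$, $1/\epsilon$, $\ln(1/\gamma)$, and $R=\max_e r_e/\max_e l_e$.
\end{theorem}

The dependence on $\ln(1/\gamma)$ is also present in~\cite{MT18}, through $t_e$.
The only probabilistic tool is the following classical inequality, whose usual proof is recalled in the appendix.

\begin{fact}[Hoeffding~\cite{Hoeffding63}]\label{fact:hoeffding}
Let $p$ be the average of $t$ independent random variables that have mean $\mu$ and lie in an interval of length $D>0$.
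For every $c>0$, we have $\Pr[|p-\mu|>c]\leq 2\exp(-2tc^2/D^2)$.
\end{fact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a sampled edge, $p_e\in[a_e,b_e]\subseteq[l_e,r_e]$, so $\emptyset\neq W_{\mathrm{out}}\subseteq W$.
The interval $[a_e,b_e]$ misses $w^{\mathrm{true}}_e$ only if $e$ is sampled and $|p_e-w^{\mathrm{true}}_e|>\delta_e$.
By Fact~\ref{fact:hoeffding}, this has probability at most $2\exp(-2t_e\delta_e^2/d_e^2)\leq\gamma/m$.
Summing over the edges gives the first property.

Both rules satisfy $F(2\delta)\leq\epsilon F(l)$.
For~\eqref{rule:P}, this is the identity $F(cd)=cF(d)$.
For~\eqref{rule:U}, multiplying $|E(S)|\leq m$ by $|E(S)|\leq|S|^2/2$ gives $|E(S)|/|S|\leq\sqrt{m/2}$, as required.
Now every $w\in W_{\mathrm{out}}$ satisfies $l\leq a\leq w\leq a+2\delta$, and $F(a)=f_a(S_{\mathrm{out}})$.
Hence
\begin{equation}\label{eq:chain}
\begin{split}
F(w)&\leq F(a)+F(2\delta)\leq F(a)+\epsilon F(l)\\
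&\leq(1+\epsilon)F(a)\leq(1+\epsilon)f_w(S_{\mathrm{out}}).
\end{split}
\end{equation}
Since $F(w)\geq F(l)>0$, this is the second property.

Finally, $F(l)\geq\frac12\max_e l_e$ and $F(d)\leq m\max_e r_e$ give $d_e/\delta_e\leq 4mR/\epsilon$ for each sampled edge under either rule.
So every $t_e$ is bounded by a polynomial in the stated quantities.
Apart from drawing and averaging the samples, the algorithm solves at most three densest subgraph instances.
\end{proof}

\section{Comparison of the Two Rules}\label{sec:comparison}

\subsection{Dependence on the Graph}
For rule~\eqref{rule:P}, the proof of the two properties uses only that $F$ is a maximum of linear functions with nonnegative coefficients and is positive on nonzero vectors $x\geq0$.
It therefore applies unchanged to densest subgraphs of multigraphs and hypergraphs, and to problems such as maximum-weight matching.

For rule~\eqref{rule:U}, some use of the graph is unavoidable, because even the $1-\epsilon$ guarantee fails for multigraphs.
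Take four vertices and two vertex-disjoint bundles of $256$ parallel edges each.
Let every interval be $[1,3]$, let the oracle always return $2$, and let $\epsilon=1/4$.
Then $F(l)=128$ and $\delta_e=1$, so $W_{\mathrm{out}}=W$.
Given $S$, put weight $3$ on one bundle and weight $1$ on the other, choosing the heavy bundle to lie outside $E(S)$ if $S\neq V$.
The optimal value is $384$, whereas $S$ has density at most $256$.
Every set thus has robust ratio at most $2/3<1-\epsilon$.

Theorem~\ref{thm:main} with rule~\eqref{rule:P} does hold on this instance.
In particular, its proof does not contain the perturbation lemma of~\cite{MT18} in another form.

\subsection{Number of Oracle Calls}
Rule~\eqref{rule:P} requires one more densest subgraph computation than rule~\eqref{rule:U}, namely that of $F(d)$.
Up to rounding, it never requires more oracle calls.
Put $K=\ln(2m/\gamma)/(\epsilon F(l))^2$.
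An edge with $d_e>0$ is sampled $\lceil 2KF(d)^2\rceil$ times under~\eqref{rule:P} and $\lceil mKd_e^2\rceil$ times under~\eqref{rule:U}.
Let $N_{\mathrm P}$ and $N_{\mathrm U}$ be the respective totals.

\begin{proposition}
On every instance covered by Theorem~\ref{thm:main}, we have $N_{\mathrm P}<N_{\mathrm U}+m$.
\end{proposition}
\begin{proof}
For every nonempty $S$, the Cauchy--Schwarz inequality gives
\begin{align*}
f_d(S)^2\leq\frac{|E(S)|}{|S|^2}\sum_{e\in E}d_e^2\leq\frac12\sum_{e\in E}d_e^2.
\end{align*}
Therefore $N_{\mathrm P}-m<2mKF(d)^2\leq\sum_{e}mKd_e^2\leq N_{\mathrm U}$.
\end{proof}

The saving can be large.
Suppose that all intervals have the same positive width, and let $\rho=\max_S|E(S)|/|S|$.
Before rounding, rule~\eqref{rule:P} then takes fewer samples by a factor of exactly $m/(2\rho^2)$.
For planar graphs $\rho<3$, so this factor exceeds $m/18$.

\section{Conclusion}\label{sec:conclusion}
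We have reproved the sampling theorem of Miyauchi and Takeda, with ratio $1/(1+\epsilon)$.
Any radii with $F(2\delta)\leq\epsilon F(l)$ give this ratio through~\eqref{eq:chain}.
The original radii meet the condition by one line of counting.
Radii proportional to the interval widths meet it by definition, so the guarantee needs only Hoeffding's inequality, a union bound, and the fact that density is a nonnegative linear function of the weights.

\appendix[Proof of Fact~\ref{fact:hoeffding}]
This argument is Hoeffding's~\cite{Hoeffding63}; the inequality is cited without proof in~\cite{MT18}.
After shifting and rescaling, each variable $X$ lies in $[0,1]$ and $D=1$.
Convexity gives $e^{sX}\leq 1-X+Xe^s$, so $\mathrm{E}[e^{s(X-\mu)}]\leq e^{\varphi(s)}$, where
\begin{align*}
\varphi(s)=\ln(1-\mu+\mu e^s)-s\mu.
\end{align*}
We have $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=q(1-q)\leq 1/4$, where $q=\mu e^s/(1-\mu+\mu e^s)$.
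Thus $\varphi(s)\leq s^2/8$.
By independence and Markov's inequality with $s=4c$,
\begin{align*}
\Pr[p-\mu>c]\leq e^{t(s^2/8-sc)}=e^{-2tc^2}.
\end{align*}
Replacing each $X$ by $1-X$ bounds the other tail.\hfill$\square$

\begin{thebibliography}{9}

\bibitem{Charikar00}
M.~Charikar.
Greedy approximation algorithms for finding dense components in a graph.
In \emph{Proc. APPROX}, pages 84--95, 2000.

\bibitem{Chen16}
W.~Chen, T.~Lin, Z.~Tan, M.~Zhao, and X.~Zhou.
Robust influence maximization.
In \emph{Proc. KDD}, 2016. arXiv:1601.06551.

\bibitem{CN85}
N.~Chiba and T.~Nishizeki.
Arboricity and subgraph listing algorithms.
\emph{SIAM J. Comput.}, 14(1):210--223, 1985.

\bibitem{Goldberg84}
A.~V. Goldberg.
Finding a maximum density subgraph.
Technical report, University of California, Berkeley, 1984.

\bibitem{Hoeffding63}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
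\emph{J. Amer. Statist. Assoc.}, 58(301):13--30, 1963.

\bibitem{Kuroki20}
Y.~Kuroki, A.~Miyauchi, J.~Honda, and M.~Sugiyama.
Online dense subgraph discovery via blurred-graph feedback.
In \emph{Proc. ICML}, PMLR 119, pages 5522--5532, 2020.

\bibitem{Lanciano23}
T.~Lanciano, A.~Miyauchi, A.~Fazzone, and F.~Bonchi.
A survey on the densest subgraph problem and its variants.
arXiv:2303.14467, 2023.

\bibitem{MT18}
A.~Miyauchi and A.~Takeda.
Robust densest subgraph discovery.
In \emph{Proc. ICDM}, 2018.
Statement numbers refer to arXiv:1809.04802.

\bibitem{Rockafellar70}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\end{thebibliography}

\end{document}
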